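\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathsf{Err}}
\DeclareMathOperator{\Var}{Var}

\title{A Second-Moment Analysis of Locally Private\\ Mean Estimation via Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of the mean of $d$-dimensional unit vectors under local
differential privacy. Asi, Feldman, Nelson, Nguyen and Talwar showed that their
ProjUnit protocols, which privatize only a random $k$-dimensional projection of each
input, nearly match the optimal error, including its constant. Their analysis imports
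an estimate of the optimal constants and a tail bound for the subsampled randomized
Hadamard transform, and it treats each family of projections by a separate argument.
We give a short, self-contained proof of their general theorem and of its three main
instantiations. Jensen's inequality controls the privacy noise, and Cauchy--Schwarz
reduces the bias to the variance of a sample mean. The same argument covers independent
and correlated projections. For both Hadamard protocols it also improves the additive
error from $O(\log^2(d)/k)$ to $3/k$, using only four-wise independent signs.
\end{abstract}

\section{Introduction}

In federated learning, a server repeatedly needs the average
$\mu=\frac1n\sum_{i=1}^n v_i$ of vectors $v_1,\dots,v_n\in\R^d$ held by $n$ different
clients. These vectors are derived from personal data and can have millions of
coordinates, so each client would like to send a message that is both private and
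short. Throughout, the $v_i$ have unit length, $d\ge2$, and $\|\cdot\|$ denotes the
Euclidean norm of a vector or the operator norm of a matrix.

Privacy is measured by \emph{differential privacy}~\cite{DMNS06} in the local model.
Client $i$ sends a single randomized message $\mathcal R(v_i)$, and $\mathcal R$ is
called $\eps$-DP if $\Pr(\mathcal R(v)\in A)\le e^\eps\Pr(\mathcal R(v')\in A)$ for all
inputs $v,v'$ and events $A$. From the messages the server forms an estimate $\hat\mu$,
whose error is $\E\|\hat\mu-\mu\|^2$.

The best possible error is well understood. Asi, Feldman and Talwar~\cite{AFT22} proved
that the PrivUnit randomizer of Bhowmick et al.~\cite{BDFKR18} is exactly optimal among
unbiased non-interactive protocols. They also introduced a Gaussian variant, PrivUnitG,
whose error agrees with the optimum up to a factor $1+o(1)$ as $d\to\infty$. We write
$\Err_{n,d}$ for the error of PrivUnitG with $n$ clients in dimension $d$.

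Both of these randomizers send $d$ real numbers. Chen, Kairouz and
\"Ozg\"ur~\cite{CKO20} shortened the messages at the price of a constant factor in the
error, and Feldman and Talwar~\cite{FT21} did so at the price of client time
exponential in $\eps$. The ProjUnit framework of Asi, Feldman, Nelson, Nguyen and
Talwar~\cite{AFNNT23} avoids both costs by running PrivUnitG on a normalized random
projection of the input to $\R^k$. Their main result is the guarantee
\begin{equation}\label{eq:main}
 \E\|\hat\mu-\mu\|^2\le
 \Err_{n,d}\cdot\Bigl(1+O\Bigl(\frac{\eps+\log k}{k}\Bigr)\Bigr)+\alpha .
\end{equation}
Here $\alpha=O(1/k^2)$ for random rotations, and $\alpha=O(\log^2(d)/k)$ for the
subsampled randomized Hadamard transform (SRHT), a relative of the transform of Ailon
and Chazelle~\cite{AC09}. These two cases come from a general theorem on independent
projections. A further argument extends the SRHT bound to a correlated protocol, in
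which the clients share their random signs so that the server can decode quickly.

The original proof is the only one we know of. It compares PrivUnitG in dimensions $k$
and $d$ through~\cite[Proposition~5]{AFT22}, and it uses the order of magnitude of
$\Err_{n,d}$ to absorb the variance of the projection. For rotations, it evaluates an
integral over the sphere. For the SRHT, it transfers a tail bound of Cohen, Nelson and
Woodruff~\cite{CNW16} to sampling without replacement and splits expectations according
to whether the norm is preserved. For shared signs, it also expands and estimates the
cross term of each pair of clients.

A related line of work analyzes sketches through low moments, going back to Alon,
Matias and Szegedy~\cite{AMS99}. Variance bounds for subsampled Hadamard transforms
appear, for instance, in Lee, Song and Zhang~\cite[Appendix~E.2]{LSZ19} and
Yang~\cite[Section~5.2]{Yan26}. In non-private mean estimation, Ben-Basat et
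al.~\cite{BKMPV26} combine a fourth-moment bound with Berry--Esseen estimates to control
the bias of a quantizer applied after two Hadamard transforms.

\subsection{Contributions}

We prove the general theorem and all three cases of~\eqref{eq:main} from the
definitions, for the same algorithms. Table~\ref{tab:comp} compares the two analyses.
The simplification comes from two observations.

First, the optimal constants do not have to be estimated. If PrivUnitG is run with the
same parameters in dimensions $k$ and $d$, its normalizing constant cancels from the
comparison. What remains is the second moment of one scalar variable, whose density is
at most $e^\eps$ times the Gaussian density. Since we bound the second moment of the
whole message, the variance of the projection needs no separate treatment.

Second, the bias can be bounded without a tail estimate. Normalization moves the
projected vector $Wv$ by exactly $|1-\|Wv\||$. Decoding with $W^\top$ enlarges this
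displacement by a factor $\sqrt{d/k}$, but the identity $\E[W^\top W]=I$ implies that
the \emph{mean} of the decoded displacement is no longer than the root mean square of
the original one. That identity uses only the random choice of coordinates. We may
therefore condition on all the signs, after which it does not matter whether the clients
share them.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{4.6cm}|c|p{2.7cm}|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Asi et al.~\cite{AFNNT23}}}
 & \multicolumn{2}{c|}{\textbf{This paper}}\\
\cline{2-5}
 & Tools & Additive term & Tools & Additive term\\
\hline
General & Estimates of the optimal constants from~\cite{AFT22}
 & $\alpha$ & Jensen & $\alpha$\\
\hline
Rotations & Symmetry, spherical integration, Stirling's formula
 & $O(1/k^2)$ & Symmetry, Proposition~\ref{prop:bias} & $9/(4k^2)$\\
\hline
SRHT & Tail bound of~\cite{CNW16}, change of sampling model, good and bad events
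 & $O(\log^2(d)/k)$ & Proposition~\ref{prop:bias} & $3/k$\\
\hline
Correlated & As for the SRHT, plus an analysis of cross terms
 & $O(\log^2(d)/k)$ & Same proof as for the SRHT & $3/k$\\
\hline
\end{tabular}
\caption{Ingredients and conclusions of the two analyses.}
\label{tab:comp}
\end{table}

The algorithms, the formulation in terms of operator norm and bias, and the symmetry
argument for rotations are due to~\cite{AFNNT23}. The privacy and the error formula of
PrivUnitG, which we rederive, are due to~\cite{AFT22}. The individual tools are
standard: our use of Jensen's inequality is the usual change-of-measure bound, our use
of Cauchy--Schwarz amounts to Bessel's inequality, and the fourth-moment computation is
as in~\cite{AMS99}. Our contribution is to show that these tools suffice. We do not
revisit the debiased and Gaussian variants in the appendices of~\cite{AFNNT23}.

\section{A second-moment analysis of the random projection framework}
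\label{sec:framework}

In this section we recall the protocol, prove a guarantee for general projections, and
then specialize it to rotations and to the SRHT. Fix $\eps>0$ and $2\le k\le d$, and put
\[
 \eta=\frac{4\eps+2}{k-1}=O\Bigl(\frac{\eps+1}{k}\Bigr).
\]
All statements also hold for $k=1$ with $\eta=11\eps$; see Appendix~\ref{app:boundary}.

PrivUnitG has parameters $p,q\in(0,1)$ with $1<\frac{pq}{(1-p)(1-q)}\le e^\eps$. Let
$\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let
$T$ be a real random variable with density $h\phi$, where
\[
 h(t)=\begin{cases} p/(1-q) & \text{if } t\ge\Phi^{-1}(q),\\
                    (1-p)/q & \text{otherwise.}\end{cases}
\]
Set $m=\E T>0$. For a unit vector $u$ in any dimension $r$,
\[
 \mathrm{PrivUnitG}(u)=\frac{Tu+G}{m},\qquad
 G\sim N(0,I_r-uu^\top)\text{ independent of }T .
\]
(In~\cite{AFT22,AFNNT23}, numerator and denominator both carry a factor $r^{-1/2}$.) In
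each dimension, $p$ and $q$ are chosen to minimize the mean squared error. Our proof
applies equally if one fixed pair is used in all dimensions. Averaging $n$ independent
outputs in dimension $d$ gives the error $\Err_{n,d}=\Err_{1,d}/n$.

Algorithm~\ref{alg:proj} describes ProjUnit. Its matrices are drawn independently of the
data, and each call to PrivUnitG uses fresh randomness. Since a projection can vanish,
we interpret $x/\|x\|$ as a fixed unit vector when $x=0$.

\begin{algorithm}[h]
\caption{ProjUnit~\cite{AFNNT23}}\label{alg:proj}
\begin{algorithmic}[1]
\STATE Client $i$ draws $W_i\in\R^{k\times d}$ and computes $u_i=W_iv_i/\|W_iv_i\|$.
\STATE Client $i$ sends $\hat u_i=\mathrm{PrivUnitG}(u_i)$ and a description of $W_i$.
\STATE The server outputs $\hat\mu=\frac1n\sum_{i=1}^n W_i^\top\hat u_i$.
\end{algorithmic}
\end{algorithm}

Our version of the general theorem allows the matrices to depend on a common random
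variable $F$. When $F$ is constant, its hypotheses are those of~\cite{AFNNT23}.

\begin{theorem}\label{thm:general}
Suppose that $W_1,\dots,W_n$ are independent given $F$, and that for every $i$ and
every unit vector $v\in\R^d$:
\begin{enumerate}
\item Operator norm: $\E\|W_i\|^2\le d/k+\beta$.
\item Bias:
$\E\Bigl\|\E\Bigl[W_i^\top\frac{W_iv}{\|W_iv\|}\Bigm|F\Bigr]-v\Bigr\|^2\le\alpha$.
\end{enumerate}
Then each client's message is $\eps$-DP, and for all unit vectors $v_1,\dots,v_n$,
\[
 \E\|\hat\mu-\mu\|^2\le \Err_{n,d}\cdot\Bigl(1+\frac{k\beta}{d}\Bigr)(1+\eta)+\alpha .
\]
\end{theorem}

In~\cite{AFNNT23} the factor is written as $1+k\beta/d+O((\eps+\log k)/k)$. Expanding
our product gives this form, with implied constant $O(1+k\beta/d)$. The constant is
absolute when $\beta=O(d/k)$, as is the case for every ensemble considered there. For
unbounded $\beta$ no absolute constant is possible (Appendix~\ref{app:boundary}).

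The theorem rests on the following facts about PrivUnitG.

\begin{proposition}\label{prop:pug}
PrivUnitG is $\eps$-DP and unbiased. Its output $\hat u$ on a unit vector $u\in\R^k$
satisfies
\[
 \frac dk\,\E\|\hat u\|^2\le(1+\eta)\,\Err_{1,d}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The pair $(F,W_i)$ does not depend on the data, and given this pair, $\hat u_i$ is the
output of PrivUnitG on a unit vector. This proves privacy.

The vectors $X_i=W_i^\top\hat u_i$ are independent given $F$, so
\[
 \E\|\hat\mu-\mu\|^2
 =\frac1{n^2}\sum_{i=1}^n\E\bigl\|X_i-\E[X_i\mid F]\bigr\|^2
  +\E\Bigl\|\frac1n\sum_{i=1}^n\bigl(\E[X_i\mid F]-v_i\bigr)\Bigr\|^2 .
\]
Unbiasedness gives $\E[X_i\mid F]=\E[W_i^\top u_i\mid F]$, so the last term is at most
$\alpha$ by convexity. Each expectation in the first sum is at most
\[
 \E\|X_i\|^2\le\E\Bigl[\|W_i\|^2\,\E\bigl[\|\hat u_i\|^2\mid W_i\bigr]\Bigr]
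 \le\Bigl(\frac dk+\beta\Bigr)\frac kd\,(1+\eta)\,\Err_{1,d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pug}]
Relative to the standard Gaussian measure, $Tu+G$ has density
$x\mapsto h(\langle x,u\rangle)$. The two values of $h$ have ratio at most $e^\eps$,
which gives privacy. Unbiasedness follows from $\E T=m$ and $\E G=0$.

Now take the parameters used in dimension $d$, and let $\tau=\E T^2$. They are also a
permissible choice in dimension $k$, where the error to be minimized is
$\E\|\hat u\|^2-1$. Since $G$ is orthogonal to the input,
\begin{equation}\label{eq:moments}
 \E\|\hat u\|^2\le\frac{k-1+\tau}{m^2},\qquad
 \Err_{1,d}=\frac{d-1+\Var T}{m^2}\ge\frac{d-1}{m^2}.
\end{equation}
Using $\frac dk\le\frac{d-1}{k-1}$, we obtain
$\frac dk\E\|\hat u\|^2\le\bigl(1+\frac{\tau}{k-1}\bigr)\Err_{1,d}$.

Finally, $\int h\phi=1$, so the smaller value of $h$ is at most $1$ and hence
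$h\le e^\eps$. By Jensen's inequality,
\[
 e^{\tau/4}\le\E e^{T^2/4}\le e^\eps\int e^{t^2/4}\phi(t)\,dt=\sqrt2\,e^\eps .
\]
Thus $\tau\le4\eps+2\ln2\le4\eps+2$.
\end{proof}

\subsection{ProjUnit with Random Rotations}

All three instantiations use matrices of the form
\begin{equation}\label{eq:W}
 W=\sqrt{d/k}\;SU ,
\end{equation}
where $U\in\R^{d\times d}$ is a random orthogonal matrix and $S\in\R^{k\times d}$,
independent of $U$, selects $k$ coordinates uniformly without replacement. Then
$\|W\|^2=d/k$, so we may take $\beta=0$. Writing $\E_S$ for expectation over $S$ with
$U$ fixed, we also have $\E_S[S^\top S]=\frac kdI$, and therefore
\begin{equation}\label{eq:iso}
 \E_S[W^\top W]=I .
\end{equation}

\begin{theorem}\label{thm:rot}
Let the $W_i$ be independent copies of~\eqref{eq:W} with $U$ uniform on the orthogonal
group. Then ProjUnit is $\eps$-DP, and for all unit vectors $v_1,\dots,v_n$,
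\[
 \E\|\hat\mu-\mu\|^2\le\Err_{n,d}\cdot(1+\eta)+\frac{9}{4k^2}.
\]
\end{theorem}

This theorem and the two that follow it are all consequences of one estimate.

\begin{proposition}\label{prop:bias}
Let $W$ be as in~\eqref{eq:W}, let $v$ be a unit vector, and put $u=Wv/\|Wv\|$. If
$\E[(Uv)_j^4]\le3/d^2$ for every $j$, then
\[
 \E\bigl\|\E_S[W^\top u]-v\bigr\|^2\;\le\;\E\bigl(1-\|Wv\|\bigr)^2\;\le\;\frac3k .
\]
\end{proposition}

\begin{proof}
Fix $U$ and let $b=\E_S[W^\top u]-v$. By~\eqref{eq:iso}, $b=\E_S[W^\top(u-Wv)]$ and
$\E_S\|Wb\|^2=\|b\|^2$. Since $u-Wv=(1-\|Wv\|)\,u$, Cauchy--Schwarz gives
\[
 \|b\|^2=\E_S\langle Wb,\,u-Wv\rangle\le\|b\|\sqrt{\E_S(1-\|Wv\|)^2}.
\]
Hence $\|b\|^2\le\E_S(1-\|Wv\|)^2$, and averaging over $U$ proves the first inequality.

For the second, let $y=Uv$ and let $\xi_j$ indicate that $S$ selects coordinate $j$.
Given $U$, the variable $\|Wv\|^2=\frac dk\sum_j\xi_jy_j^2$ has mean $1$. Each $\xi_j$
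has variance at most $k/d$, and distinct indicators have covariance
$\frac{k(k-1)}{d(d-1)}-\frac{k^2}{d^2}\le0$. As $|1-t|\le|1-t^2|$ for $t\ge0$,
\[
 \E_S(1-\|Wv\|)^2\le\Var_S\bigl(\|Wv\|^2\bigr)\le\frac dk\sum_{j=1}^d y_j^4 .
\]
The right-hand side has expectation at most $3/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rot}]
Fix a unit vector $v$. If $g\sim N(0,I_d)$ is independent of $U$, then
$\|g\|\,Uv\sim N(0,I_d)$. Hence $3=\E\|g\|^4\cdot\E[(Uv)_j^4]\ge d^2\,\E[(Uv)_j^4]$,
and Proposition~\ref{prop:bias} applies.

The orthogonal matrix $Q=2vv^\top-I$ fixes exactly the multiples of $v$. Replacing $W$
by $WQ$ changes neither $u$ nor the law of $W$, so $\E[W^\top u]=Q\,\E[W^\top u]$. Thus
$\E[W^\top u]=cv$, where $c=\E\langle Wv,u\rangle=\E\|Wv\|$. Since $\E\|Wv\|^2=1$,
\[
 1-c=\tfrac12\,\E(1-\|Wv\|)^2\in\Bigl[0,\frac{3}{2k}\Bigr].
\]
Apply Theorem~\ref{thm:general} with $F$ constant, $\beta=0$ and $\alpha=9/(4k^2)$.
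\end{proof}

\subsection{Fast ProjUnit with the SRHT}

Let $H$ be a normalized Hadamard matrix, that is, an orthogonal matrix with entries
$\pm d^{-1/2}$. As usual, one takes $d$ to be a power of two and $H$ to be the
Walsh--Hadamard matrix, which can be applied in time $O(d\log d)$. The SRHT
is~\eqref{eq:W} with $U=HD$, where $D$ is a diagonal matrix of uniform random signs. We
need these signs to be only four-wise independent.

\begin{theorem}\label{thm:srht}
Let $W_i=\sqrt{d/k}\,S_iHD_i$ be independent copies of the SRHT. Then ProjUnit is
$\eps$-DP, and for all unit vectors $v_1,\dots,v_n$,
\[
 \E\|\hat\mu-\mu\|^2\le\Err_{n,d}\cdot(1+\eta)+\frac3k .
\]
\end{theorem}

\begin{proof}
For a unit vector $v$ we have $(HDv)_j=\sum_l a_lD_{ll}$, where $a_l=H_{jl}v_l$ and
$\sum_la_l^2=1/d$. In the expansion of the fourth power, any term in which some sign
occurs an odd number of times has mean zero. Therefore
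\[
 \E[(HDv)_j^4]=\sum_l a_l^4+3\sum_{l\ne l'}a_l^2a_{l'}^2\le\frac3{d^2}.
\]
Take $F=(D_1,\dots,D_n)$. The $S_i$ are independent of each other and of $F$, so by
Proposition~\ref{prop:bias} the hypotheses of Theorem~\ref{thm:general} hold with
$\beta=0$ and $\alpha=3/k$.
\end{proof}

\begin{remark}
Four-wise independent signs can be generated from a seed of $O(\log d)$ bits
(see~\cite{AMS99}). The analysis in~\cite{AFNNT23} calls for $O(\log d)$-wise
independence and a seed of $O(\log^2d)$ bits.
\end{remark}

\section{Fast Aggregation via Correlated Sampling}

With independent signs, the server performs one Hadamard transform per client. The
correlated protocol of~\cite{AFNNT23} reduces this to one transform in total. It runs
Algorithm~\ref{alg:proj} with
\[
 W_i=\sqrt{d/k}\;S_iHD ,
\]
where $D$ is common to all clients and $D,S_1,\dots,S_n$ are
independent.\footnote{The factor $\sqrt{d/k}$ is absent from the server's pseudocode
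in~\cite[Section~3]{AFNNT23}, but is present in the definition of $W_i$ and in the
analysis there. We follow the latter.}

\begin{theorem}\label{thm:corr}
Correlated ProjUnit is $\eps$-DP, and for all unit vectors $v_1,\dots,v_n$,
\[
 \E\|\hat\mu-\mu\|^2\le\Err_{n,d}\cdot(1+\eta)+\frac3k .
\]
The server computes $\hat\mu$ in $O(nk+d\log d)$ operations.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:srht} uses no independence between the matrices
$D_1,\dots,D_n$, so it applies when they all equal $D$. For the running time, write
\[
 \hat\mu=\frac1n\sqrt{\frac dk}\;DH^\top\sum_{i=1}^nS_i^\top\hat u_i .
\]
The server adds $n$ vectors with at most $k$ nonzero entries each, and then applies one
Hadamard transform and one diagonal matrix.
\end{proof}

\appendix
\section{Boundary Cases}\label{app:boundary}

\paragraph{The case $k=1$.}
The assumption $k\ge2$ was used only in Proposition~\ref{prop:pug}. For $k=1$,
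\eqref{eq:moments} gives
\[
 \frac{d\,\E\|\hat u\|^2}{\Err_{1,d}}\le\frac{d\,\tau}{d-1+\Var T}.
\]
If $\eps\ge1$, this is at most $2\tau\le8\eps+4\le1+11\eps$. If $\eps\le1$, we use
$e^{-\eps}\le h\le e^\eps$ to get $\tau\le e^\eps$ and
$\Var T\ge e^{-\eps}\int(t-m)^2\phi(t)\,dt\ge e^{-\eps}$. The ratio is then at most
$e^{2\eps}\le1+7\eps$. In both cases $\eta=11\eps$ suffices.

\paragraph{Unbounded $\beta$.}
Let $n=1$ and $k=d$, and take $W=\lambda I$, where $\lambda>0$ has mean $1$ and
variance $\beta$. The hypotheses of Theorem~\ref{thm:general} hold with $F$ constant and
$\alpha=0$, and the error equals
\[
 \E\|\lambda\hat u-v\|^2=(1+\beta)(\Err_{1,d}+1)-1=(1+\beta)\,\Err_{1,d}+\beta .
\]
With $d$ and $\eps$ fixed, the excess over $(1+k\beta/d)\,\Err_{1,d}$ grows linearly in
$\beta$. So if the factor in Theorem~\ref{thm:general} is written as
$1+k\beta/d+O((\eps+\log k)/k)$, the implied constant must grow with $k\beta/d$, as it
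does in our product form.

\end{document}
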